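# Vertex-disjoint flows and the simplification of planar flow networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schrijver showed that a fixed number of vertex-disjoint paths can be found in a directed planar graph in polynomial time. We extend this theorem from paths to flows with arbitrary capacities. If all sources and sinks lie on $p$ faces, then pairwise vertex-disjoint flows for any number of commodities can be found, if they exist, with $n^{O(p)}$ arithmetic operations. Under the Exponential Time Hypothesis, the exponent cannot be improved to $o(p)$.

As a consequence, we can compute in strongly polynomial time the smallest capacities to which a planar flow network can be reduced so that its maximum flow value is unaffected, whatever edges later fail or lose capacity. This problem is NP-hard already for networks that become planar after deleting two vertices.

## 1 Background

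Let $(G,s,t,c)$ be a network, where $G=(V,E)$ is a directed graph, $s$ is the source, $t$ is the sink, and $c\ge 0$ gives the capacities of the edges. We write $n=|V|+|E|$, and $\lambda(c)$ for the value of a maximum flow.

Biedl, Brejová and Vinař [BBV00] asked which edges of a network can be thrown away. They showed that an edge $e=(v,w)$ is needed for some choice of capacities exactly if there are vertex-disjoint paths from $s$ to $v$ and from $w$ to $t$. Such an edge is called *useful*. Testing this is NP-complete [FHW80], but takes polynomial time in planar graphs [Sch94]. In planar graphs without clockwise cycles, one edge can be tested in linear time [BBV00]. If the inner vertices also have degree three, then all edges can be tested in linear time [FLS17].

These results ignore the capacities, and [BBV00] ends by asking how to take them into account. One suggestion made there is to keep the edges that occur in a maximum *simple* flow, that is, a maximum flow that is a sum of flows along simple paths from $s$ to $t$. This leads back to the original problem.

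**Lemma 1** *Let $G_c$ be obtained by deleting all edges of capacity 0 and all edges that enter the source side of some minimum cut. An edge is used by a maximum simple flow if and only if it lies on a simple path from $s$ to $t$ in $G_c$.*

**Proof:** No maximum flow uses a deleted edge. Conversely, a simple path $P$ from $s$ to $t$ in $G_c$ leaves the source side of every minimum cut exactly once. Lowering the capacities on $P$ by a small $\varepsilon>0$ therefore lowers $\lambda$ by exactly $\varepsilon$. Take a maximum flow without cycles for the lowered capacities, and add $\varepsilon$ units along $P$. □

We study a quantitative question instead: *how much* of the capacity of an edge can ever be needed? Let $c'-e$ denote the capacities $c'$ with the entry of $e$ set to 0.

**Definition 2** *The* essential capacity *of an edge $e$ is*
$$\kappa(e)=\max_{0\le c'\le c}\bigl(\lambda(c')-\lambda(c'-e)\bigr).$$

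For fixed $c'$, this difference is known as the vitality of $e$ (see [AFLR19]). The essential capacities are the unique best simplification of the network, in the following sense.

**Lemma 3** *Capacities $\hat c\ge 0$ satisfy $\lambda(\min(c',\hat c))=\lambda(c')$ for all $0\le c'\le c$ if and only if $\hat c\ge\kappa$.*

**Proof:** Change the capacity of $e$ in $c'$ to $x$. By the max-flow min-cut theorem, the flow value becomes $\min(\lambda(c'-e)+x,\beta)$, where $\beta\le\infty$ does not depend on $x$. So lowering the capacity to $x$ keeps the value exactly if $x\ge\lambda(c')-\lambda(c'-e)$. This shows that $\hat c\ge\kappa$ is necessary. Lowering the edges one at a time shows that it is sufficient. □

Let $G_e$ be obtained from $G$ by giving $e=(v,w)$ capacity 0, and adding new vertices $s',v',w',t'$ with edges $(s',s)$, $(v,v')$, $(w',w)$, $(t,t')$ of capacity $c(e)$. A flow *uses* a vertex if it is positive on an incident edge.

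**Lemma 4** *The value $\kappa(e)$ is the largest $\delta$ such that $G_e$ has flows of value $\delta$ from $s'$ to $v'$ and from $w'$ to $t'$ that use no common vertex.*

**Proof:** Assume that such flows exist with $\delta>0$. Let $c'$ equal $c$ on $e$ and on the edges used by the flows, and 0 elsewhere. Then $\lambda(c')\ge\delta$ and $\lambda(c'-e)=0$.

Conversely, let $\delta=\lambda(c')-\lambda(c'-e)>0$, and let $S$ be the source side of a minimum cut for $c'-e$. Decompose a maximum flow for $c'$ into simple paths, ignoring cycles. The paths that leave $S$ by an edge other than $e$ carry at most $\lambda(c'-e)$. The others carry at least $\delta$, and they are inside $S$ before $e$ and outside $S$ after $e$. After scaling, their two halves give the two flows. □

In particular, if $c>0$ then $\kappa(e)>0$ exactly for the useful edges. The proof also shows that the maximum in Definition 2 is attained by letting a set of edges fail completely. Lemma 4 leads to the main problem of this paper.

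**Definition 5** *In the* disjoint flows problem *we are given a directed graph and commodities $i=1,\dots,k$, each with capacities $c_i\ge0$ on the edges and supplies $b_i$ on the vertices. A vertex with $b_i(v)\ne0$ is a* terminal *of $i$. A flow $f_i$ is* feasible *if $0\le f_i\le c_i$ and the net outflow of every vertex $v$ is $b_i(v)$. A* solution *consists of feasible flows $f_1,\dots,f_k$ such that no vertex is used by two of them.*

Our results are as follows.

- In a plane graph whose terminals lie on $p$ given faces, the disjoint flows problem can be solved with $n^{O(p)}$ arithmetic operations (Section 2). There is no restriction on the capacities, the supplies, or the numbers of commodities and terminals.
- All essential capacities of a planar network can be computed in strongly polynomial time (Section 3). Clockwise cycles are allowed, and $s$ and $t$ may lie anywhere.
- Computing $\kappa(e)$ is NP-hard if we only know that $G-\{s,t\}$ is planar. Under the Exponential Time Hypothesis, the exponent $O(p)$ is optimal up to a constant factor (Section 4).

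The closest earlier result is Schrijver's theorem [Sch94] on vertex-disjoint *paths* in directed planar graphs, for a fixed number of paths or of terminal faces. It was later extended to partially disjoint paths [Sch15], and made fixed-parameter tractable in the number of paths [CMPP13]. Disjoint flows in general networks were studied by Bang-Jensen and Bessy [BB14]. Schrijver's ideas have also been applied to other planar multiflow problems, but those algorithms need unit capacities and demands [CNPS26] or are polynomial only in the values of the demands [Nav10].

We take three ideas from [Sch94]: to record a solution by words in a group, to enumerate the ways in which disjoint curves can cross a tree, and to express disjointness by sets of words that are closed under taking subwords. Flows cause two difficulties that paths do not. A flow can pass on both sides of another flow and split in any ratio, so there is a continuum of homology types. Also, Schrijver's algorithm for one type extends words letter by letter, which is too slow when a letter stands for one unit of flow. We overcome both by listing in advance $n^{O(p)}$ words that suffice to describe some solution.

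## 2 Finding disjoint flows in planar graphs

### 2.1 Recording a solution by words

Let $G$ be drawn on the sphere. We may assume that $G$ has no loops and, after adding edges of capacity 0, that it is connected. (Connectivity always refers to the underlying undirected graph.) We may also assume that every commodity has a terminal and has a feasible flow on its own, and that no vertex is a terminal of two commodities.

**Hubs.** Assign each terminal to one of the $p$ faces on which it lies, and forget the faces that receive no terminal. Place a new vertex, called a *hub*, in each remaining face, and join it to the terminals assigned to that face. The *terminal edge* of a terminal $v$ of commodity $i$ points to $v$ if $b_i(v)>0$, and away from $v$ otherwise. By convention, it always carries $|b_i(v)|$ units of commodity $i$ and nothing else. Flow is then conserved at every vertex of $G$.

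Call the resulting plane graph $G^+$. Unless we name another graph, a *face* is a face of $G^+$. Fix faces $F_1,\dots,F_p$, where $F_j$ is incident to the $j$-th hub.

**Darts.** Every edge $a$ gives two *darts* in the dual graph. The *forward* dart crosses $a$ from left to right. For commodity $i$ it has flow $f_i(a)$ and capacity $c_i(a)$. The reverse dart has flow $-f_i(a)$ and capacity 0. A dart of an edge of $G$ is *tight* for $i$ if its flow equals its capacity. For a dual walk $Q$, we let $f_i(Q)$ and $c_i(Q)$ be the sums over its darts. A circulation has sum 0 on every closed dual walk.

Fix a spanning tree $T$ of the dual of $G^+$, and let $T[A,B]$ be its path from face $A$ to face $B$. Define
$$\mu_i(A,B)=\max\{f(T[A,B]) : f\text{ is a feasible flow for commodity } i\}.$$
These numbers ignore disjointness. Each is the value of a minimum cost flow problem, so all of them can be computed in strongly polynomial time [AMO93].

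**Words.** Let $\Gamma$ be the free product of $k$ copies of the additive group of the reals. We write the elements of the $i$-th copy as $x_i^z$ and call them *powers* of $x_i$. Every element of $\Gamma$ is a unique reduced word $x_{i_1}^{z_1}\cdots x_{i_r}^{z_r}$, in which the exponents are non-zero and consecutive indices differ.

Given a solution, let $\psi(d)=x_i^{f_i(d)}$ if the edge of dart $d$ carries commodity $i$, and $\psi(d)=1$ if it carries nothing. For a dual walk $Q$, let $\psi(Q)$ be the product over its darts, in order. The *position* of a face $F$ is
$$y_F=\psi(T[F_1,F]).$$

### 2.2 Overview of the algorithm

We proceed in three steps. In the *first step*, we show that some solution attains $O(p)$ suitably chosen values $\mu_i(A,B)$. These determine how the flows split around each other. In the *second step*, we use this to compute a list of $n^{O(p)}$ words that contains the positions of all faces in that solution. In the *third step*, we choose a word from the list for every face. This is a constraint satisfaction problem that can be solved in time polynomial in the length of the list.

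### 2.3 The first step

**Definition 6** *A* normal solution *is a solution together with a partition of the vertices of $G$ into* regions*, such that edges between regions carry no flow and every region $U$ has the following properties.*

- *The graph $G[U]$ is connected and contains a terminal of some commodity $i$, and no other commodity uses a vertex of $U$.*
- *In the dual of $G[U]$, every face can be reached from the face containing $F_1$ along darts that are tight for $i$.*

**Lemma 7** *If there is a solution, then there is a normal solution.*

**Proof:** Consider the connected components formed by the edges with positive flow. A component without terminals carries a circulation, which we remove. Extend the other components to a partition into connected sets, by repeatedly adding an unassigned vertex to a neighbouring set. This gives the first property.

For the second, we use the shortest-path transformation of [KNK93] in each region. Give every dart $d$ of $G[U]$ the length $c_i(d)-f_i(d)\ge0$, and let $\pi$ be the distance from the face containing $F_1$. For a dart $d$ from $X$ to $Y$, add $\pi(Y)-\pi(X)$ to $f_i(d)$. This adds a circulation inside $G[U]$, respects the capacities, and makes all darts of a shortest-path tree tight. □

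Fix a normal solution and a face $F$, and let $M_0=\{F_1,\dots,F_p,F\}$. A face of a subgraph of $G^+$ is *marked* if it contains a face from $M_0$. In particular, a face of $G[U]$ that contains a hub is marked. Let $m_U$ be the number of marked faces of $G[U]$.

**Lemma 8** *A face of $G[U]$ that contains another region is marked, and every unmarked face of $G[U]$ is a face of $G^+$. Moreover, $\sum_U(m_U-1)\le4(p+1)$.*

**Proof:** Every region is joined to a hub. So a face of $G[U]$ that contains another region also contains a hub. An unmarked face therefore contains no vertex of $G^+$. It contains no edge either, because $G[U]$ is an induced subgraph.

Let $H$ be the union of the graphs $G[U]$. As in every plane graph, the incidences between the components and the faces of $H$ form a tree. The faces of $G[U]$ correspond to the branches of this tree at $U$. Let $R$ be the smallest subtree containing the marked faces of $H$, and let $q\le p+1$ be their number. Then $m_U=\deg_R(U)$ if $U\in R$, and $m_U=1$ otherwise.

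All leaves of $R$ are marked faces. Hence $\deg_R-2$ sums to at most $q$ over the nodes of degree at least two, and the degrees of the marked faces sum to at most $3q$. Every region is incident to a face of $H$ that contains a hub, so $R$ contains at most $3q$ regions. Therefore $\sum_U(m_U-1)\le 3q+q$. □

Now fix a region $U$ of commodity $i$. In the dual of $G[U]$, take a spanning tree of tight darts directed away from the face containing $F_1$. For each marked face other than the root, consider the tree path to it from its nearest marked proper ancestor. The inner faces of this path are faces of $G^+$ by Lemma 8. So the path is also a dual walk $W$ of $G^+$, from some face $A$ to some face $B$. We call $(A,B)$ a *tight pair* of $U$.

The $m_U-1$ tight pairs of $U$ connect all marked faces of $G[U]$. They also satisfy
$$f_i(T[A,B])=\mu_i(A,B).\tag{1}$$
Indeed, if $f$ is any feasible flow for $i$, then $f-f_i$ is a circulation. Hence $(f-f_i)(T[A,B])=(f-f_i)(W)$, which is at most 0 because $W$ is tight.

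Both $A$ and $B$ are incident to edges of $G[U]$. This implies:

(∗) *For every region $U'\ne U$, both faces of a tight pair of $U$ lie in the face of $G[U']$ that contains $U$.*

Let $M$ consist of $M_0$ and the faces of all tight pairs. By Lemma 8, we have $|M|=O(p)$. By (∗) and Lemma 8, no unmarked face of any region contains a face of $M$.

### 2.4 The second step

We now replace the solution by a drawing with only $O(p)$ edges. Draw $T$ on the sphere in the usual way, and call the dual vertices of the faces in $M$ the *marks*.

A *diagram* is a directed graph drawn on the sphere without crossings, whose edges are labelled by elements of $\Gamma$. It may meet $T$ only in finitely many crossings of edges. The *word* of a curve is the product of the labels of the edges that it crosses, where a label is inverted if the edge is crossed from right to left. A diagram is *faithful* if the word of $T[A,B]$ is $\psi(T[A,B])$ for all $A,B\in M$.

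A *hub word* is the value of $\psi$ on a walk that crosses consecutive terminal edges around one hub, in either direction and each at most once. There are $O(n^2)$ hub words, and they do not depend on the solution.

**Lemma 9** *There is a faithful diagram with $O(p)$ edges, each crossing $T$ at most $O(n)$ times, with the following properties. Every edge either has a hub word as its label, or is a so-called* free loop *with a label $x_i^z$. If the exponents of the free loops are regarded as unknowns, then they are uniquely determined by the linear equations*
$$\text{total exponent of }x_i\text{ in the word of }T[A,B]\;=\;\mu_i(A,B),\tag{2}$$
*where $(A,B)$ ranges over the tight pairs and $i$ is the commodity of the pair.*

**Proof:** Start with $G^+$, where each edge is labelled by the value of $\psi$ on its forward dart. Delete the edges between regions, all of which have label 1.

We use the following operation repeatedly. Let $X$ be a face of the current diagram that contains no mark, and let $a$ be an edge that has $X$ on exactly one side. Let $g^{-1}$ be the word for crossing $a$ into $X$. Change the labels so that every crossing into $X$ is multiplied by $g$ on the right, and every crossing out of $X$ by $g^{-1}$ on the left. The new factors cancel along every curve with both ends outside $X$, so the diagram stays faithful. Edge $a$ now has label 1, and we delete it. We call this *erasing $a$ through $X$*.

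*Shrinking the regions.* Let $U$ be a region of commodity $i$. As long as what remains of $G[U]$ has an unmarked face, erase an edge through that face. By Lemma 8, such a face is a face of the diagram. Each step adds a circulation of commodity $i$ and keeps the region connected. We end with $m_U$ faces, each containing one marked face of $G[U]$.

Choose a rooted spanning tree of what remains. Extend all other edge ends at $U$ to the root, running closely alongside the tree and without crossings, and then delete the tree. By flow conservation, the edges running alongside a tree edge carry the same net amount of commodity $i$ as that edge did. So the diagram stays faithful.

We call the root a *knot*. It has edges to hubs, and $m_U-1$ loops. These are the free loops. They divide the sphere into $m_U$ parts, each of which contains the marks of one marked face of $G[U]$. All labels at the knot are powers of $x_i$, and flow is conserved there.

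*Reducing the diagram.* Apply the following rules as long as possible.

1. If a knot has degree one, then its edge has label 1. Delete the knot and the edge.
2. If a knot has degree two and no loop, join its two edges into one.
3. If a face without marks is an open disc whose boundary walk consists of one edge, or of two different edges, erase one of these edges through it.

Rule 3 never involves a free loop. Otherwise the face would be bounded by free loops of one knot only, and would therefore contain a mark. The rules preserve flow conservation at the knots, and every remaining knot keeps an edge to a hub. Each remaining edge follows at most two tree paths and two further edges of $G^+$, so it crosses $T$ only $O(n)$ times.

The following invariant holds at every hub. Each edge end is associated with an interval of the original terminal edges, and crossing this end has the same word as crossing the interval. The intervals are disjoint and appear in the same cyclic order as the ends, and the gap between consecutive intervals has word 1.

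Indeed, rule 1 turns an interval with word 1 into part of a gap, and rule 2 changes nothing at the hubs. Rule 3 for a single edge turns two consecutive intervals with mutually inverse words into part of a gap. Rule 3 for two edges merges, at each corner of the face that is at a hub, two consecutive intervals and the gap between them. Hence all labels other than those of the free loops are hub words.

*Counting the edges.* Let $e_1$ be the number of edges between a hub and a knot, and $e_2$ the number of other edges. By Lemma 8, only $O(p)$ knots have loops. All other knots have degree at least three, so there are at most $e_1/3+O(p)$ vertices.

Every component contains a hub, so fewer than $p$ faces are not discs. Thus all but $O(p)$ faces are discs without marks. The boundary walk of such a face has at least three edges. (A shorter walk that is not covered by rule 3 would make it the only face, and then it would contain the marks.)

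Give each side of an edge between a hub and a knot the weight $1/4$, and each side of another edge the weight $1/2$. A closed walk with three edges contains an edge of the second kind, so each of these faces has weight at least 1. Hence there are at most $e_1/2+e_2+O(p)$ faces, and Euler's formula gives
$$e_1+e_2\le \frac{e_1}{3}+\frac{e_1}{2}+e_2+O(p).$$
So $e_1=O(p)$, and there are $O(p)$ vertices. The number of faces is also at most $\frac23(e_1+e_2)+O(p)$. Using Euler's formula again yields $e_1+e_2=O(p)$.

*Uniqueness.* The actual exponents satisfy (2), by (1) and faithfulness. Consider the difference of two solutions of (2). For a region $U$, let $\pi_U$ be a function that is constant on each of the $m_U$ parts cut out by the free loops of $U$, and that jumps across each loop by the difference of its two exponents. Such a function exists because each loop is a simple closed curve.

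For a tight pair $(A,B)$ of $U$, equation (2) says that $\pi_{U'}(B)-\pi_{U'}(A)$ sums to 0 over the regions $U'$ with the same commodity as $U$. By (∗), the terms with $U'\ne U$ vanish. So $\pi_U(A)=\pi_U(B)$. The tight pairs of $U$ connect all $m_U$ parts, hence $\pi_U$ is constant and the two solutions agree. □

Next we list the ways in which such a diagram can cross $T$. The argument is essentially Schrijver's [Sch94]. Number the edges of the diagram, and let the *formal word* of a curve be its word when the edges are labelled by the generators of a free group.

**Lemma 10** *Given $M$, we can compute in $n^{O(p)}$ time a list that contains, for every diagram with $O(p)$ edges that each cross $T$ at most $O(n)$ times, the family of formal words of the paths $T[A,B]$ with $A,B\in M$.*

**Proof:** We may assume $|M|\ge2$. Let $T_M$ be the smallest subtree of $T$ containing $M$. The marks and the branching nodes divide it into $O(p)$ paths, which we call *segments*. It suffices to find the formal words of the segments.

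Cutting the sphere along $T_M$ gives a disc whose boundary consists of two copies of every segment. Each crossing with the diagram becomes two twin points on this boundary. Call a piece of an edge a *chord* if both its ends are on the boundary. Chords do not cross. Call a point *loose* if it is not the end of a chord. Each edge has at most two loose points, one for each of its ends.

Suppose that a chord joins two neighbouring points of one copy of a segment. Then the two letters cancel in the formal word of the segment. Remove both crossings, and join the two pieces that end at the twin points. The chords still do not cross. Repeat this as long as possible.

Now cut the boundary into $O(p)$ intervals, at the loose points and at the ends of the copies of segments. No chord has both ends in one interval, since an innermost such chord would join neighbouring points. The pairs of intervals joined by chords form a simple outerplanar graph, so there are $O(p)$ such pairs. Because chords do not cross, they are determined by their number for each pair.

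We therefore enumerate the number of crossings on each segment, the loose points and the edge ends to which they belong, and the pairs of intervals with their numbers of chords. These are $O(p)$ integers, each bounded by a polynomial in $n$. Starting at the loose points, and alternately passing to the twin point and following a chord, we recover the edge and the direction of every crossing. □

**Lemma 11** *For every face $F$, we can compute with $n^{O(p)}$ operations a list that contains the tuple $(y_{F_1},\dots,y_{F_p},y_F)$ of every normal solution.*

**Proof:** Try all choices of the $O(p)$ tight pairs and their commodities, which determines $M$. Try all families of formal words from Lemma 10. For each of the $O(p)$ edges, try all hub words as its label, and also try making it a free loop of each commodity. These are $n^{O(p)}$ choices.

For each choice, set up the system (2). If it has a unique solution, substitute the labels into the formal words of $T[F_1,F_1],\dots,T[F_1,F_p]$ and $T[F_1,F]$, and record the resulting tuple. By Lemma 9, one choice gives the correct tuple. All words have polynomially many factors. □

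### 2.5 The third step

Let $|g|$ be the sum of the absolute values of the exponents in the reduced word $g$. With the distance $|g^{-1}h|$, the group $\Gamma$ is a real tree, and multiplication on the left is an isometry (see [Chi01] for real trees). The path from $g$ to $h$ consists of the elements $gu$, where $u$ is a prefix of $g^{-1}h$. Here prefixes and subwords may begin or end in the middle of a power.

Any three elements $g_1,g_2,g_3$ have a *median*, the unique point common to the three paths between them. It equals $g_1u$, where $u$ is the longest common prefix of $g_1^{-1}g_2$ and $g_1^{-1}g_3$.

**Lemma 12** *Let $S\subseteq\Gamma$ contain 1 and be closed under taking subwords, and let $g\in\Gamma$. Then the relation $\{(y,y'):y^{-1}gy'\in S\}$ is closed under taking medians in both coordinates.*

**Proof:** Medians commute with multiplication on the left, so we may assume $g=1$. Take three pairs $(y_j,y_j')$ in the relation, and let $y$ and $y'$ be the two medians. If $y=y'$ we are done.

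Otherwise, at most one $y_j$ lies in the component of $\Gamma-\{y\}$ that contains $y'$. Likewise, at most one $y'_j$ lies in the component of $\Gamma-\{y'\}$ that contains $y$. For a remaining index $j$, the path from $y_j$ to $y'_j$ passes through $y$ and then $y'$. So $y^{-1}y'$ is a subword of $y_j^{-1}y'_j$. □

We use the following known result [FV98, JCC98]. Suppose that we are given unary and binary constraints on variables with a finite domain $D$. Suppose also that all constraints are closed under a *majority operation*, that is, a ternary operation on $D$ that returns the repeated argument whenever two arguments agree. Then establishing strong 3-consistency decides whether the constraints can be satisfied, and a satisfying assignment can then be built greedily. This takes time polynomial in $|D|$ and in the numbers of variables and constraints.

The median is a majority operation. Let $D_0$ be the set of all words in the lists of Lemma 11, for all faces $F$, and let $D$ be the set of medians of triples from $D_0$. Then $D$ consists of $D_0$ and the branching points of the subtree spanned by $D_0$. Hence $D$ is closed under medians, and $|D|=n^{O(p)}$.

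**Lemma 13** *Given the positions $y_{F_1},\dots,y_{F_p}$ of a normal solution, we can find a solution with $n^{O(p)}$ operations.*

**Proof:** Let $\psi$ and $y$ belong to the normal solution, which we do not know. For a dart $d$ from $A$ to $B$, define
$$\varphi(d)=y_A\,\psi(d)\,y_B^{-1}.$$
We first show that $\varphi$ can be computed. It equals 1 on the darts of $T$. For a vertex $v$, let $C_v$ be the closed dual walk around $v$. If $v$ is not a hub, then $\psi(C_v)=1$ and hence $\varphi(C_v)=1$. If $v$ is the $j$-th hub, we start $C_v$ at $F_j$. Then $\varphi(C_v)=y_{F_j}\psi(C_v)y_{F_j}^{-1}$, which is known.

The edges of $G^+$ not crossed by $T$ form a spanning tree. Root it and process it from the leaves. The equation at $v$ then determines $\varphi$ on the edge from $v$ to its parent. Each child's value is used once, so the words have polynomially many factors. Since $\psi$ is known on the terminal edges, we can now also compute the positions of all faces incident to hubs.

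Introduce a variable $u_A\in D$ for every face $A$. For a dual walk $Q$ from $A$ to $B$, write $\psi'(Q)=u_A^{-1}\varphi(Q)u_B$. We impose three kinds of constraints.

- If $A$ is incident to a hub, then $u_A=y_A$.
- If $d$ is the forward dart of an edge $a$ of $G$, then $\psi'(d)=x_i^z$ for some $i$ and some $0\le z\le c_i(a)$.
- If $v$ is not a hub and $Q$ is a subwalk of $C_v$, then $\psi'(Q)$ is a power of some $x_i$.

By Lemma 12, all constraints are closed under medians. The assignment $u=y$ satisfies them, and its values are in $D$ by Lemma 11. So we can find a satisfying assignment $u$.

By the second constraint, $\psi'$ puts on each edge of $G$ an allowed amount of at most one commodity. By the first, it agrees with $\psi$ on the terminal edges.

Suppose that two commodities use a vertex $v$ of $G$. Then $C_v$ contains two darts that carry different commodities, with only darts of value 1 between them. The subwalk from one to the other violates the third constraint. So only one commodity uses $v$. Finally, $\psi'(C_v)$ is conjugate to $\varphi(C_v)=1$, which means that this commodity is conserved at $v$. Hence $\psi'$ describes a solution. □

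Altogether, the algorithm is as follows.

- Add the hubs, choose $T$, and compute the numbers $\mu_i(A,B)$.
- Compute the lists of Lemma 11 and the set $D$.
- For each tuple in the list for $F_1$, run the procedure of Lemma 13 and check whether it produces a solution.
- If no tuple does, report that there is no solution.

If a solution exists, then by Lemmas 7 and 11 one of the tuples is correct. Apart from minimum cost flows and linear systems of size $O(p)$, we only compare numbers and form sums of polynomially many of them. So for rational input, all numbers have polynomial length. For integer input, we may finally replace each flow by an integer flow on the vertices that it uses.

**Theorem 14** *The disjoint flows problem in a directed plane graph whose terminals lie on $p$ given faces can be solved with $n^{O(p)}$ arithmetic operations. For fixed $p$, the algorithm is strongly polynomial. If the capacities and supplies are integers, then so are the flows found.*

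## 3 Finding essential capacities in planar graphs

If $G$ is planar then so is $G_e$, and it has only four terminals. By Lemma 4 and Theorem 14, we can therefore test whether $\kappa(e)\ge\delta$. For integer capacities, binary search now finds $\kappa(e)$. The next lemma avoids the dependence on the size of the numbers.

**Lemma 15** *For an edge $e$ of a planar network, we can compute in strongly polynomial time $O(n^3)$ numbers, one of which is $\kappa(e)$.*

**Proof:** We include 0, and assume that $\delta=\kappa(e)>0$ and that $G_e$ is connected. Take the two flows of Lemma 4. As in Lemma 7, partition the vertices of $G_e$ into two connected sets $U_1$ and $U_2$, each containing one flow. By maximality of $\delta$, one of the flows is a maximum flow within its set. Say this is the flow $f$ from $s'$ to $v'$ in $U_1$; the other case is symmetric.

There is a minimum cut of $G_e[U_1]$ whose two sides are connected. It corresponds to a simple cycle in the dual of $G_e[U_1]$. All faces of $G_e[U_1]$ are faces of $G_e$, except for the one containing $U_2$. So this cycle is a dual walk $W$ of $G_e$, from some face $A$ to some face $B$, and $c(W)=f(W)=\delta$.

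Fix a path from $s'$ to $v'$ in $G_e$, ignoring directions, and let $g$ be the signed unit flow along it. Then $f-\delta g$ is a circulation. Hence every dual walk $W'$ from $A$ to $B$ with $g(W')=g(W)$ satisfies
$$c(W')\ge f(W')=f(W)=\delta.$$
So $\delta$ is the smallest capacity of a dual walk with at most $|E(G_e)|$ darts, with the ends $A,B$ and with the integer value $g(W)$. There are $O(n^3)$ choices for the ends and the value, and all these minima can be computed by dynamic programming. □

The largest of these numbers that passes the test is $\kappa(e)$. Together with Lemma 3, this gives the following result.

**Theorem 16** *The essential capacities of all edges of a directed planar network can be computed in strongly polynomial time. They are the unique smallest capacities $\hat c$ such that $\lambda(\min(c',\hat c))=\lambda(c')$ for all $0\le c'\le c$.*

## 4 Limits of these results

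We first show that Theorem 16 does not extend to nearly planar networks unless P = NP. The reduction is from Partition, a standard source of hardness for flows with large capacities (see also [BB14]).

Given positive integers $a_1,\dots,a_m$ with sum $2\sigma$, take vertices $s,v,w,t$ and an edge $e=(v,w)$ of capacity $\sigma$. For each $j$, add a vertex $z_j$ with edges $(s,z_j)$, $(z_j,v)$, $(w,z_j)$ and $(z_j,t)$ of capacity $a_j$. Each $z_j$ can serve only one of the two flows of Lemma 4. Hence $\kappa(e)=\sigma$ exactly if the integers can be split into two sets with equal sums.

**Theorem 17** *Computing $\kappa(e)$ for capacities given in binary is NP-hard, even if $G-\{s,t\}$ is planar.*

Next we consider the exponent in Theorem 14. For disjoint paths, the number of terminals can be removed from the exponent [CMPP13]. For the disjoint flows problem it cannot, under the Exponential Time Hypothesis (ETH).

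By sparsification [IPZ01] and the textbook reduction from 3-SAT, ETH implies the following. There is an $\varepsilon>0$ such that Subset Sum with $m$ positive integers of $O(m)$ bits cannot be solved in $O(2^{\varepsilon m})$ time. We split such an instance into groups, in the spirit of the lower bound for $k$-SUM in [PW10].

**Theorem 18** *Assume ETH. The disjoint flows problem in planar graphs with $\tau$ terminals and input length $L$ cannot be solved in time $h(\tau)L^{o(\tau)}$ for any function $h$, even if all commodities have the same capacities.*

**Proof:** Let $\sigma>0$ be the target of the Subset Sum instance, and let $B$ be an integer of $O(m)$ bits that exceeds both $\sigma$ and the sum of all items. Split the items into $k$ non-empty groups of size at most $\lceil m/k\rceil$. The *main* commodity has sources $u_1,\dots,u_k$ with supply $B$ each, a sink $X$ with demand $\sigma$, and a sink $Y$ with demand $kB-\sigma$.

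For group $j$, let $0=a_1<\dots<a_N$ be its subset sums, and put $a_0=0$ and $a_{N+1}=B$. Draw a grid with $N$ rows, numbered from the top, and with columns $L_1,\dots,L_N,R_1,\dots,R_N$ from left to right. Place $u_j$ below the grid.

- Column $L_r$ is an upward path from $u_j$ to $X$ of capacity $a_r-a_{r-1}$.
- Column $R_r$ is an upward path from $u_j$ to $Y$ of capacity $a_{r+1}-a_r$.
- Horizontal neighbours in the grid are joined by *thin* edges in both directions.
- For $1\le r<N$, there are thin edges from row $r$ down to row $r+1$ in the two columns $L_{r+1}$ and $R_r$.
- A vertex $s_j$ has thin edges to the top grid vertices of $L_N$ and $R_1$. A vertex $t_j$ has thin edges from their bottom grid vertices.

All thin edges have the same capacity $\eta>0$, chosen so that their total capacity is less than 1. A further commodity must send $\eta$ units from $s_j$ to $t_j$. Each gadget is planar with $X$ and $Y$ on a common face, and different gadgets share only $X$ and $Y$. So the whole graph is planar.

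Assume that the Subset Sum instance has a solution, in which group $j$ contributes $a_q$. Saturate the columns $L_1,\dots,L_q$ and $R_q,\dots,R_N$. This sends $a_q$ units to $X$ and $B-a_q$ units to $Y$. The remaining columns contain a path from $s_j$ to $t_j$, which goes down from row $r$ in column $R_r$ if $r<q$, and in column $L_{r+1}$ otherwise.

Conversely, assume that disjoint flows exist, and take a path from $s_j$ to $t_j$ that carries their commodity. It cannot pass through $u_j$, $X$ or $Y$. So the columns that it visits form an interval containing $L_N$ or $R_1$. Let the unvisited columns be $L_1,\dots,L_\alpha$ and $R_\beta,\dots,R_N$. Then $\alpha\le\beta$, since otherwise the path could not go down from row $\beta$. The unvisited columns on the two sides have total capacities $\ell_j=a_\alpha$ and $r_j=B-a_\beta\le B-\ell_j$.

Decompose the main flow into paths. Less than one unit uses thin edges, and the rest follows unvisited columns. By integrality, $\sum_j\ell_j\ge\sigma$ and $\sum_j r_j\ge kB-\sigma$. Since $r_j\le B-\ell_j$, this forces $\sum_j\ell_j=\sigma$. Each $\ell_j$ is a subset sum of group $j$, so the instance has a solution.

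We have $\tau=3k+2$ and $L\le 2^{2m/k}m^{O(1)}$. For a sufficiently large constant $k$, an algorithm as in the statement would solve Subset Sum in $O(2^{\varepsilon m})$ time. □

Since $\tau$ terminals lie on at most $\tau$ faces, the same bound holds in terms of $p$.

## 5 Conclusion

We showed that vertex-disjoint flows with arbitrary capacities can be found in strongly polynomial time in directed planar graphs whose terminals lie on a fixed number of faces. Under ETH, the exponent has the right order of growth. For planar networks, this determines exactly how much of each given capacity can ever be needed. Some questions remain.

- The polynomial in Theorem 16 has a large degree, so the algorithm is much slower than a single maximum flow computation. Can one essential capacity, or even all of them, be found in near-linear time?
- The proof of Theorem 18 uses a commodity with many sources. Is the problem fixed-parameter tractable in $k$ if every commodity has one source and one sink?
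- Does Theorem 14 extend to graphs on a fixed surface? By the construction for Theorem 17, it does not extend to all graphs with an excluded minor, unless P = NP.
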